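\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bE}{\mathbf{E}_N}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Polar Coordinates for Time-Varying Coverage Control:\\
A Short Proof of the Tracking Theorem\\ of Napolitano and di Bernardo}
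\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coverage controllers based on optimal transport steer agents toward the barycenters of Laguerre cells of equal mass. For time-varying densities, Napolitano and di Bernardo gave a control law under which the position and mass errors decay exponentially. Their proof quotes the Reynolds transport theorem and assumes that the tessellation changes topology only at a locally finite set of times. This paper gives a short, self-contained proof that needs neither. In polar coordinates, a cell becomes a family of intervals with one moving endpoint, whose speed follows from the vanishing of a derivative at an extremum. The result holds on a compact convex domain, for a positive continuous density that is $C^1$ and locally Lipschitz in time, along every absolutely continuous closed-loop trajectory whose agents remain distinct and whose cells initially have positive mass.
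\end{abstract}

\section{Introduction}

In coverage control, a finite team of mobile agents must spread over a region so as to represent a prescribed density. Cort\'es et al.~\cite{cortes} treated fixed densities by sending each agent toward the centroid of its Voronoi cell. For moving densities, Lee et al.~\cite{lee} added a feedforward term and inverted the Jacobian of the centroid error, which makes that error obey a linear equation. The prediction-correction Newton flow of Fazlyab et al.~\cite{fazlyab} uses the same mechanism in time-varying optimization.

Optimal transport replaces Voronoi cells with Laguerre cells, whose masses are adjusted through dual variables. Inoue et al.~\cite{inoue} developed this approach for static coverage, and Napolitano and di Bernardo~\cite{source} extended it to moving densities. Their main result~\cite[Theorem~1]{source} gives exponential decay of the position and mass errors, provided that the agents stay distinct, a certain matrix is invertible, and topological changes occur at a locally finite set of times. The analytic content of that theorem is the formula for differentiating an integral over a moving cell, for which~\cite{source} quotes the Reynolds transport theorem. Formulas of this kind have a long history~\cite{uryasev}. For Laguerre cells, de Gournay et al.~\cite{gournay} prove one by constructing a flow that approximately carries the cell, and Ruan~\cite{ruan} proves one by perturbing a single half-space at a time. Both differentiate at a prescribed configuration, and so must control what happens where facets meet each other or the boundary of the domain.

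This paper starts from the observation that tracking requires the derivative only at almost every time along one trajectory. We may therefore differentiate in time on each ray issuing from a point of the cell, and integrate over the rays afterwards. On a ray there is just one moving endpoint, and a topological change at most switches the constraint that determines it. The contributions are: (i)~a proof of the differentiation formula, for distinct agents and cells of positive mass, from one-variable calculus, polar coordinates, and Fubini's theorem; and (ii)~a resulting proof of the whole tracking theorem of~\cite{source}, with its hypothesis on topological changes removed.

The individual tools are known. Radial functions are used to differentiate volumes in convex geometry, notably by Huang et al.~\cite{huang}, and to differentiate probabilities by van Ackooij and Henrion~\cite{ackooij}. Our computation of the endpoint speed is the envelope argument, in the almost-everywhere form of Milgrom and Segal~\cite{milgrom}. The final cancellation in the closed loop and the boundedness argument are those of~\cite{source}.

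Sec.~\ref{sec:background} fixes the notation, and Sec.~\ref{sec:problem} states the assumptions and the control law. Sec.~\ref{sec:proof} contains the entire proof. Sec.~\ref{sec:comparison} compares it with earlier arguments, and Sec.~\ref{sec:conclusions} closes with its scope.

\section{Background}
\label{sec:background}

Vectors and matrices are bold, and $\norm{\cdot}$ is the Euclidean norm. A symbol without an agent index, such as $\bp$ or $\ba$, stacks the quantities of all $N$ agents. We write $\de S$ for surface measure on a hyperplane and $\de\bth$ for surface measure on the unit sphere $\Sph\subset\R^d$; both are counting measures when $d=1$. The domain $\Omega\subset\R^d$ is compact and convex, with nonempty interior and diameter $D$.

\subsection{Semi-discrete Optimal Transport}

For distinct points $\bp_1,\dots,\bp_N\in\R^d$ and dual variables $\phi_1,\dots,\phi_N\in\R$, set
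\begin{equation}\label{eq:g}
g_{ij}(\bx):=\bigl(\tfrac12\norm{\bx-\bp_j}^2-\phi_j\bigr)-\bigl(\tfrac12\norm{\bx-\bp_i}^2-\phi_i\bigr),\qquad i\ne j.
\end{equation}
This function is affine with gradient $\bp_i-\bp_j\ne\mathbf 0$, so its zero set is a hyperplane $H_{ij}$. The Laguerre cells and their interfaces are
\[
\V_i:=\{\bx\in\Omega: g_{ij}(\bx)\ge0\ \text{ for all } j\ne i\},
\qquad
\Gamma_{ij}:=\V_i\cap\V_j=\V_i\cap H_{ij}.
\]
The cells are convex, cover $\Omega$, and overlap only within hyperplanes. Given a probability density $\bar\rho$ on $\Omega$, their masses and barycenters are
\[
a_i:=\int_{\V_i}\bar\rho\,\de\bx,
\qquad
\bb_i:=\frac1{a_i}\int_{\V_i}\bx\,\bar\rho\,\de\bx\quad(\text{if }a_i>0).
\]
In particular, $\sum_i a_i=1$ and $\bb_i\in\Omega$.

\subsection{Coverage Control}

In~\cite{inoue,source}, coverage is measured by the quadratic Wasserstein distance between $\bar\rho$ and $\frac1N\sum_i\delta_{\bp_i}$. The first-order conditions of the associated min-max problem in $(\bp,\bphi)$ are $\bp_i=\bb_i$ and $a_i=1/N$. Tracking them means driving to zero the errors
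\[
\be_p:=\bp-\bb,\qquad \be_a:=\ba-\mathbf 1_N/N,
\]
where $\mathbf 1_N$ is the vector of ones. No result from transport theory is used below.

\section{Modeling and Problem Statement}
\label{sec:problem}

The positions, the dual variables, and the probability density $\bar\rho(\cdot,t)$ now depend on time, and hence so do all the objects of Sec.~\ref{sec:background}.

\begin{assumption}\label{ass:density}
The density $\bar\rho:\Omega\times[0,\infty)\to(0,\infty)$ is continuous. It is $C^1$ in $t$ for each $\bx$, and $\partial_t\bar\rho$ is bounded on $\Omega\times J$ for each bounded time interval $J$.
\end{assumption}

\begin{assumption}\label{ass:distinct}
The positions $\bp_1(t),\dots,\bp_N(t)$ are pairwise distinct at every time.
\end{assumption}

To state the controller of~\cite{source}, let
\begin{equation}\label{eq:v}
v_{ij}(\bx,t):=\frac{\partial_t g_{ij}(\bx,t)}{\norm{\bp_i-\bp_j}}
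=\frac{(\bx-\bp_i)^\top\dot\bp_i-(\bx-\bp_j)^\top\dot\bp_j+\dot\phi_i-\dot\phi_j}{\norm{\bp_i-\bp_j}}.
\end{equation}
The four sensitivity matrices, listed entry by entry in~\cite{source}, are the coefficient matrices of the following linear expressions in $(\dot\bp,\dot\bphi)$:
\begin{subequations}\label{eq:defs}
\begin{align}
(\bS_{pa}\dot\bp+\bS_{\phi a}\dot\bphi)_i&:=\sum_{j\ne i}\int_{\Gamma_{ij}}\bar\rho\,v_{ij}\,\de S,\\
(\bS_{pb}\dot\bp+\bS_{\phi b}\dot\bphi)_i&:=\frac1{a_i}\sum_{j\ne i}\int_{\Gamma_{ij}}(\bx-\bb_i)\,\bar\rho\,v_{ij}\,\de S.
\end{align}
Only cells sharing a facet with $\V_i$ contribute to these sums. The feedforward terms are
\begin{equation}
\partial_t a_i:=\int_{\V_i}\partial_t\bar\rho\,\de\bx,
\qquad
\partial_t\bb_i:=\frac1{a_i}\int_{\V_i}(\bx-\bb_i)\,\partial_t\bar\rho\,\de\bx.
\end{equation}
\end{subequations}
Equations~\eqref{eq:defs} are only definitions; no differentiability of $\ba$ or $\bb$ is presumed.

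Normalize $\phi_N=0$ by writing $\bphi=\bE\hat\bphi$, where $\bE:=[\,\mathbf I_{N-1}\ \ \mathbf 0\,]^\top$. For gains $K_x,K_\phi>0$, the closed loop is
\begin{equation}\label{eq:law}
\underbrace{\begin{bmatrix}
\mathbf I_{dN}-\bS_{pb}&-\bS_{\phi b}\bE\\
\bE^\top\bS_{pa}&\bE^\top\bS_{\phi a}\bE
\end{bmatrix}}_{\textstyle\bM}
\begin{bmatrix}\dot\bp\\ \dot{\hat\bphi}\end{bmatrix}
=
\begin{bmatrix}
-K_x\be_p+\partial_t\bb\\
-\bE^\top(K_\phi\be_a+\partial_t\ba)
\end{bmatrix}.
\end{equation}
A \emph{trajectory} is a locally absolutely continuous curve $(\bp,\hat\bphi)$ on $[0,T)$, $0<T\le\infty$, that satisfies~\eqref{eq:law} almost everywhere and has $a_i(0)>0$ for all $i$. The last condition is needed for $\be_p(0)$ to be defined. The problem is to determine $\be_p$ and $\be_a$ along a trajectory.

\begin{remark}\label{rem:source}
In~\cite{source}, $\bM$ is assumed invertible and~\eqref{eq:law} is written after multiplication by $\bM^{-1}$. The Carath\'eodory solutions considered there are thus trajectories in the present sense, and the hypotheses of~\cite[Theorem~1]{source} imply Assumptions~\ref{ass:density}--\ref{ass:distinct}.
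\end{remark}

\section{Time-varying Tracking Analysis}
\label{sec:proof}

Every term in~\eqref{eq:defs} comes from a single functional. For a continuous function $\psi$ on $\Omega$, put
\begin{equation}\label{eq:nu}
\nu_i[\psi]:=\int_{\V_i}\psi\,\partial_t\bar\rho\,\de\bx+\sum_{j\ne i}\int_{\Gamma_{ij}}\psi\,\bar\rho\,v_{ij}\,\de S,
\end{equation}
componentwise if $\psi$ is vector-valued. With the feedforward terms moved to the left, \eqref{eq:law} reads
\begin{equation}\label{eq:rows}
\dot\bp_i-\frac{\nu_i[\bx-\bb_i]}{a_i}=-K_x(\bp_i-\bb_i)\quad(i\le N),
\qquad
\nu_i[1]=-K_\phi\Bigl(a_i-\frac1N\Bigr)\quad(i<N).
\end{equation}
It remains to recognize $\nu_i$ as a time derivative.

\subsection{Motion of a cell}

\begin{lemma}\label{lem:cell}
Let Assumption~\ref{ass:density} hold, and let $(\bp,\bphi)$ be locally absolutely continuous on a time interval on which the agents are distinct and all masses are positive. Then, for every $i$ and every continuous $\psi:\Omega\to\R$, the function $t\mapsto\int_{\V_i}\psi\bar\rho\,\de\bx$ is locally absolutely continuous, with derivative $\nu_i[\psi]$ almost everywhere.
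\end{lemma}

\begin{proof}
We work near a time $t_0$. The cell $\V_i(t_0)$ is convex and has positive volume, so it has an interior point, which we take as the origin. Then $g_{ij}(\mathbf 0,t)>0$ for all $j\ne i$ at $t=t_0$, and hence on a compact interval $J$ that is a relative neighborhood of $t_0$. On $J$, the constraint $g_{ij}\ge0$ reads $\bq_j^\top\bx\le1$, where $\bq_j:=(\bp_j-\bp_i)/g_{ij}(\mathbf 0,t)$ is absolutely continuous. If the ray of direction $\bth\in\Sph$ leaves $\Omega$ at distance $R(\bth)$, it therefore leaves the cell at the distance $r=r(\bth,t)$ given by
\begin{equation}\label{eq:r}
\frac1r=\max\Bigl\{\frac1{R(\bth)},\ \max_{j\ne i}\bq_j(t)^\top\bth\Bigr\}.
\end{equation}
Since $r\le D$, we have $|r(\bth,t)-r(\bth,t')|\le D^2\sum_j\norm{\bq_j(t)-\bq_j(t')}$. So $r$ is absolutely continuous in $t$, and $|\dot r|\le D^2\sum_j\norm{\dot\bq_j}$, an integrable bound independent of $\bth$.

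\emph{Differentiating on each ray.} With $f:=\psi\bar\rho$, polar coordinates give
\[
\int_{\V_i}f\,\de\bx=\int_\Sph\int_0^{r(\bth,t)}f(s\bth,t)\,s^{d-1}\,\de s\,\de\bth .
\]
By Assumption~\ref{ass:density}, the inner integral is a $C^1$ function of $t$ and of its upper limit. It is thus absolutely continuous in time, and its derivative, given by the one-variable Leibniz rule, is integrable on $\Sph\times J$ by the bound on $\dot r$. Integrate this derivative in time and apply Fubini's theorem. It follows that the left side is absolutely continuous and that, for almost every $t$, $\dot r$ exists for almost every $\bth$ and
\begin{equation}\label{eq:leibniz}
\frac{\de}{\de t}\int_{\V_i}f\,\de\bx=\int_{\V_i}\partial_tf\,\de\bx+\int_\Sph f(r\bth,t)\,\dot r\,r^{d-1}\,\de\bth .
\end{equation}

\emph{Speed of the endpoint.} Fix such a $t$, interior to $J$, at which $\dot\bp$ and $\dot\bphi$ exist, and a direction $\bth$ for which $\dot r$ exists. If $r\bth$ lies in no $\Gamma_{ij}$, then~\eqref{eq:r} gives $r=R(\bth)$. This is the largest value that $r(\bth,\cdot)$ can take, so $\dot r=0$. If $r\bth\in\Gamma_{ij}$, the nonnegative function $\tau\mapsto g_{ij}(r(\bth,\tau)\bth,\tau)$ vanishes at $\tau=t$, and hence so does its derivative. By~\eqref{eq:v}, this says
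\[
\dot r\,\bn_{ij}^\top\bth=v_{ij}(r\bth,t),
\qquad
\bn_{ij}:=\frac{\bp_j-\bp_i}{\norm{\bp_j-\bp_i}}.
\]
Every point of $\Gamma_{ij}$ is the endpoint of its ray, and the solid angle subtended by a surface element of $H_{ij}$ satisfies $r^{d-1}\de\bth=(\bn_{ij}^\top\bth)\,\de S$. Hence the rays ending on $\Gamma_{ij}$ contribute exactly $\int_{\Gamma_{ij}}f\,v_{ij}\,\de S$ to~\eqref{eq:leibniz}.

\emph{Summing over facets.} For $j\ne k$, the hyperplanes $H_{ij}$ and $H_{ik}$ differ. Otherwise $g_{jk}=g_{ik}-g_{ij}$ would vanish on the same hyperplane, and three cells of positive volume would lie pairwise on opposite sides of it, although it has only two sides. So the rays ending on two interfaces form a null set, and summing over $j$ turns the right side of~\eqref{eq:leibniz} into~\eqref{eq:nu}.
\end{proof}

\subsection{Closed-loop errors}

\begin{theorem}[Exponential tracking]\label{thm:main}
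Under Assumptions~\ref{ass:density}--\ref{ass:distinct}, every trajectory of~\eqref{eq:law} satisfies
\begin{equation}\label{eq:decay}
\be_p(t)=e^{-K_xt}\,\be_p(0),\qquad \be_a(t)=e^{-K_\phi t}\,\be_a(0)
\end{equation}
for all $t\in[0,T)$. Moreover, with $L:=D+\norm{\be_p(0)}$, for all $i$ and $t$,
\begin{equation}\label{eq:bounds}
a_i(t)\ge\min\{a_i(0),1/N\},\qquad
\max_{\bx\in\Omega}\norm{\bx-\bp_i(t)}\le L,\qquad
|\phi_i(t)|\le L^2/2 .
\end{equation}
\end{theorem}

\begin{proof}
The masses are continuous in time by dominated convergence, because at points off the hyperplanes $H_{ij}(t)$ the indicator of $\V_i$ is constant for times near $t$. Let $T_0>0$ be the first time at which a mass vanishes, with $T_0=T$ if there is none.

On $[0,T_0)$, apply Lemma~\ref{lem:cell} to $\psi=1$ and to the coordinates of $\bx$. Then $a_i$ and $a_i\bb_i$, and hence $\bb_i$, are locally absolutely continuous, and almost everywhere
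\[
\dot a_i=\nu_i[1],\qquad a_i\dot\bb_i=\nu_i[\bx]-\dot a_i\bb_i=\nu_i[\bx-\bb_i].
\]
So~\eqref{eq:rows} states that $\dot\be_p=-K_x\be_p$ and that $\dot e_{a,i}=-K_\phi e_{a,i}$ for $i<N$. The case $i=N$ follows because the entries of $\be_a$ sum to zero. Integration gives~\eqref{eq:decay} on $[0,T_0)$. In particular, $a_i(t)$ stays between $a_i(0)$ and $1/N$, so no mass can vanish at $T_0$, and $T_0=T$.

The second bound in~\eqref{eq:bounds} follows from $\bb_i\in\Omega$ and~\eqref{eq:decay}. For the third, evaluate $g_{ij}\ge0$ at any point of $\V_i$ to get $\phi_j-\phi_i\le L^2/2$ for all $i\ne j$, and use $\phi_N=0$.
\end{proof}

\begin{remark}
By Remark~\ref{rem:source}, the case $T=\infty$ contains~\cite[Theorem~1]{source}, with the same rates. The bounds~\eqref{eq:bounds} also give the positivity and boundedness assertions made in its proof. The times at which the tessellation changes topology may accumulate.
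\end{remark}

\section{Comparison with existing proofs}
\label{sec:comparison}

Once the derivatives of $\ba$ and $\bb$ are known, the tracking theorem takes a few lines of algebra, both here and in~\cite{source}. The simplification therefore concerns Lemma~\ref{lem:cell}.

In~\cite{source}, this step is an appeal to the Reynolds theorem between topological changes. The classical form of that theorem applies to a domain carried by a regular flow, and such a flow is not given for a cell with corners cut by a general convex boundary. De Gournay et al.~\cite[Sec.~2.4 of the arXiv version]{gournay} supply a complete argument. They build a flow for each facet, cut the flows off near the corners, and estimate the symmetric difference between the transported cell and the true one. They then apply Stokes' formula and take two successive limits. This requires an integrand with a weak spatial derivative. The fact that positive volumes force distinct hyperplanes, which we use in our last step, also appears in their paper.

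The most elementary earlier proof known to us is that of Ruan~\cite[Lemma~2.1]{ruan}, who builds on the cell calculus of~\cite{openai}. It is written for fixed, strongly log-concave densities, and we disregard the estimates needed only for unbounded supports. The argument telescopes a product of half-space indicators and rescales each resulting thin wedge in its own coordinates. It then finds the limit of the remaining indicators inside the wedge, discarding a null set on the boundary of the support. A second limiting argument proves that the facet integrals are continuous, which yields $C^1$ dependence on the configuration and so permits the chain rule along a trajectory.

The proof of Lemma~\ref{lem:cell} has no flow, cutoff, or wedge limit, and it does not need continuity of the facet integrals. Formula~\eqref{eq:r} gives absolute continuity directly. One extremum argument then gives the endpoint speed on both the facets and the boundary of $\Omega$, without asking whether a constraint stays active at nearby times. Part of the saving comes from proving only what tracking requires: the cited lemmas establish $C^1$ dependence on $(\bp,\bphi)$, which Lemma~\ref{lem:cell} does not assert.

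\section{Conclusions}
\label{sec:conclusions}

Writing a Laguerre cell in polar coordinates reduces its motion to that of one endpoint on each ray. Under Assumptions~\ref{ass:density}--\ref{ass:distinct}, this proves exponential decay of both errors along every trajectory of the controller of Napolitano and di Bernardo, however often the tessellation changes topology. Like the original theorem, the result concerns a given trajectory and the first-order optimality conditions. It does not assert that $\bM$ stays invertible, that collisions are avoided, or that a global minimizer is approached. The one-dimensional and decentralized results of~\cite{source} have not been revisited.

\end{document}
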